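\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[a4paper]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\phi}{\varphi}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\M}{\mathbb{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\co}{\operatorname{co}}

\begin{document}
\title{\textbf{Foundations of Bayesian Persuasion\\ without the Exposure Axiom}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterize the menu preferences of a principal who informs a biased agent and then manages her bias, with finitely many states and prizes. The characterizations of \citet{HOT25} rest on an Exposure axiom, which postulates a supporting information structure for every menu. We derive that structure instead. We maintain their other basic axioms and add upper semicontinuity, which the models imply and which, with three or more prizes, cannot be omitted even if Exposure is assumed. Exposure is then redundant under either of their two structural independence axioms. In the general model it is equivalent to a dominance condition on three menus. With two or more states, this condition cannot be dropped, and it cannot be replaced by any condition on two menus together with the constant and singleton menus.
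\end{abstract}

\section{Introduction}

A principal who lets a biased agent choose from a menu can influence her in two ways. He can decide what she learns, as in \citet{KG11}, and he can spend effort on bringing her tastes closer to his own. An analyst who sees only how the principal ranks menus observes neither activity. \citet{HOT25}, henceforth HOT, ask which rankings can be explained in this way. Their main result (their Theorem 4) concerns the sequential model, in which the principal pays for information and then, at each posterior, pays to manage the bias. Their Theorems 1--3 treat special cases in which the distribution of the bias is fixed.

All four results assume an axiom called Exposure. It says that for every menu there is a distribution over posteriors whose gross benefit exceeds the value of that menu by at least as much as for any other menu. This is the optimality condition of the representation, written in terms of preferences. The principal's hidden choice of information is therefore assumed to exist, and to refute the axiom directly one has to rule out every distribution over posteriors.

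In this paper, we derive the hidden choice. Throughout, we maintain HOT's other basic axioms (Axioms 1--7) and upper semicontinuity. Our main result, Theorem \ref{sequential}, characterizes the sequential model by a condition that mentions no information structure. We call it Mixture Dominance: if at every posterior a menu $C$ is worth no more than a given average of the values of $A$ and $B$, then the same holds ex ante. Under either of HOT's two structural independence axioms, even this condition is automatic. Exposure can thus be deleted from their first three characterizations (Theorem \ref{fixed}), and it is not needed for a further model in which both activities are constrained rather than costly (Theorem \ref{constrained}). For the general model, three menus is the best possible. Whenever there are at least two states, we construct a preference that satisfies the maintained axioms and lies outside the model, although it fits the model on any two menus together with all constant and singleton menus (Theorem \ref{sharp}).

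The difficulty comes from bias management. Each menu determines a profile of interim values, one for each posterior, and the set of these profiles need not be convex. A direct separation argument would therefore call for a dominance condition on averages of arbitrarily many menus. We instead construct test menus, which shift the interim values by any small multiple of a polynomial in the posterior, whatever the agent's taste. They yield an information structure that supports the preference locally, and Mixture Dominance makes the support global.

The test menus also serve for elicitation (Theorem \ref{ident}). With convex information costs, they reveal the optimal information structures on a dense set of menus. In the constrained models they reveal the whole feasible set, provided that some constant menu is ranked strictly between two of its elements. Our analysis also corrects two statements of HOT. With three or more prizes, their axioms allow ties to be broken against the principal, so their theorems need a condition such as upper semicontinuity. Moreover, their canonical information cost need not be Blackwell monotone.

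The framework and Axioms 1--11 are those of HOT. Their model combines the self-regulation model of \citet{MO18}, which extends the random Strotz model of \citet{DL12}, with costly information as in \citet{GK14} and \citet{dDMO17}. The use of convex duality to recover a hidden costly action goes back to \citet{MMR06} and \citet{ES10}. In those two papers the relevant set of payoff profiles is convex, so the difficulty above does not arise. \citet{Ozbek26} studies optimal persuasion in a tractable model with bias management. Other foundations of persuasion use different data: preferences over information structures \citep{Jakobsen21}, preferences over pairs of a menu and an information structure \citep{KY26}, the receiver's rankings and choices \citep{Jakobsen24}, or state-dependent stochastic choice \citep{Mensch25}. We know of no earlier characterization of HOT's models that dispenses with Exposure.

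Section 2 sets out the models and Section 3 the axioms. Section 4 states the characterizations, their sharpness, and the elicitation result. Section 5 discusses the two corrections, and Section 6 concludes. The Appendix contains the proofs.

\section{Framework and model}

We recall the setting of HOT and fix notation.

\subsection*{Environment}

There is a finite set $X$ of $n\ge2$ prizes and a finite set $S$ of states. Lotteries are elements of $\Delta(X)$, and $\bar a$ is the uniform lottery. Beliefs are elements of $\PP=\Delta(S)$. An act is a map $f:S\to\Delta(X)$. We write $F$ for the set of acts and identify lotteries with constant acts. A menu is a non-empty closed subset of $F$. The set $\M$ of menus carries the Hausdorff metric, and $\M^c$ consists of the menus of lotteries, called constant menus. For $p\in\PP$ and $\alpha\in[0,1]$, put
\[
f^p=\sum_s p(s)f(s),\qquad A^p=\{f^p:f\in A\},\qquad A\alpha B=\{\alpha f+(1-\alpha)g:f\in A,\ g\in B\}.
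\]
The principal's preference is a binary relation $\succsim$ on $\M$. A constant equivalent of $A$ is a lottery $x_A$ with $\{x_A\}\sim A$.

Let $H=\{v\in\R^X:\sum_xv_x=0\}$, write $v(a)=v\cdot a$, and let $\VV$ be the Euclidean unit sphere of $H$. Its elements are tastes. The principal has a taste $u\in\VV$ and a prior $p_0\in\PP$. His utility of lotteries has range $[u_*,u^*]$, where $-1\le u_*<0<u^*\le1$. Distributions are countably additive Borel probability measures, with the weak* topology. An information structure is an element of $\Delta_0(\PP)$, the set of distributions on $\PP$ with mean $p_0$.

An agent with belief $p$ and taste $v$, who breaks ties in the principal's favor, gives him the payoff
\[
\phi_A(p,v)=\max\Big\{u(a):a\in\arg\max_{b\in A^p}v(b)\Big\}.
\]
For a constant menu $C$ we write $\phi_C(v)$.

\subsection*{Bayesian persuasion}

\paragraph*{Sequential persuasion:}
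We call $\succsim$ a \emph{sequential persuasion} preference if it is represented by
\begin{align}
U(A)&=\max_{\tau\in\Delta_0(\PP)}\Big[\int V(A^p)\,\tau(dp)-c_\PP(\tau)\Big],\quad\text{where}\label{outer}\\
V(C)&=\max_{\lambda\in\Delta(\VV)}\Big[\int\phi_C(v)\,\lambda(dv)-c_\VV(\lambda)\Big].\label{inner}
\end{align}
The costs $c_\PP$ and $c_\VV$ take values in $[0,\infty]$, are lower semicontinuous, and are not identically infinite. Subtracting constants, we take both to have minimum zero. Then $U=V$ on $\M^c$, $U(\{f\})=u(f^{p_0})$, and $U(A)=u(x_A)$. In particular, $\succsim$ determines $u$, $p_0$ and $U$.

\paragraph*{Constrained sequential persuasion:}
This is the case in which $c_\PP$ and $c_\VV$ vanish on non-empty closed convex sets $\Gamma\subset\Delta_0(\PP)$ and $\Lambda\subset\Delta(\VV)$ and are infinite elsewhere:
\[
U(A)=\max_{\tau\in\Gamma}\int\Big(\max_{\lambda\in\Lambda}\int\phi_A(p,v)\,\lambda(dv)\Big)\tau(dp).
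\]

\paragraph*{Persuasion with a fixed distribution of bias:}
\emph{Costly persuasion} is the case of \eqref{outer} in which $V(C)=\int\phi_C\,d\lambda$ for a single $\lambda$. \emph{Persuasion with uncertain bias} is the constrained model with $\Lambda=\{\lambda\}$. \emph{Persuasion with known bias} requires in addition that $\lambda$ be a point mass.

\section{Axioms}

Axioms 1--11 are numbered as in HOT. Axioms U and $8^*$ are the ones we add.

\subparagraph*{Standard axioms:}
The first group concerns order, continuity and mixing.
\begin{itemize}
\item \textbf{Axiom 1.} $\succsim$ is complete and transitive, and not all menus are indifferent.
\item \textbf{Axiom 2.} For all $A,B,C$, both $\{\alpha:A\alpha B\succsim C\}$ and $\{\alpha:C\succsim A\alpha B\}$ are closed in $[0,1]$.
\item \textbf{Axiom 3.} For $\alpha\in(0,1)$ and $f,g\in F$, $A\alpha\{f\}\succsim B\alpha\{f\}$ implies $A\alpha\{g\}\succsim B\alpha\{g\}$.
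\item \textbf{Axiom 4.} Menus with the same convex hull are indifferent.
\item \textbf{Axiom U.} [Upper Semicontinuity] For every $B$, the set $\{A:A\succsim B\}$ is closed.
\end{itemize}
Axiom U is a familiar condition in models of temptation (see \citealp{GP01}). Here it reflects favorable tie-breaking.

\subparagraph*{Dominance:}
For a constant menu $C$ and a lottery $a$, let $C_a=\{c\in C:\{c\}\sim\{a\}\}$. For constant menus $C$ and $D$, write $C\trianglerighteq D$ if $C_a\frac12D_b\supset D_a\frac12C_b$ whenever $\{a\}\succ\{b\}$. A mixture with the empty set is empty.
\begin{itemize}
\item \textbf{Axiom 5.} [Taste Dominance] $C\trianglerighteq D$ implies $C\succsim D$.
\item \textbf{Axiom 6.} [Information Dominance] If $A^p\succsim B^p$ for every $p$, then $A\succsim B$.
\end{itemize}

\subparagraph*{Desire for commitment:}
The next axiom, like Axiom 5, comes from \citet{MO18}.
\begin{itemize}
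\item \textbf{Axiom 7.} $A\sim\{f\}$ and $B\sim\{g\}$ imply $\{f\}\alpha\{g\}\succsim A\alpha B$ for $\alpha\in(0,1)$.
\end{itemize}
We call Axioms 1--7 and U the \emph{maintained axioms}. They ensure that constant equivalents exist (Lemma \ref{basic}). We choose these on the segment between a best and a worst prize. Axiom U then makes $p\mapsto x_{A^p}$ measurable, and we put $x_A(\tau)=\int x_{A^p}\,\tau(dp)$.

\subparagraph*{Exposure and its replacement:}
The first axiom below is HOT's, and the second takes its place.
\begin{itemize}
\item \textbf{Axiom 8.} [Exposure] Every menu $A$ admits a $\tau\in\Delta(\PP)$ with two properties: (i) $\{x_A(\tau)\}\frac12\{x_B\}\succsim\{x_A\}\frac12\{x_B(\tau)\}$ for every menu $B$; (ii) $\{x_C(\tau)\}\frac12\{x_D\}\sim\{x_C\}\frac12\{x_D(\tau)\}$ for all singletons $C,D$.
\item \textbf{Axiom $\mathbf{8^*}$.} [Mixture Dominance] For $A,B,C\in\M$ and $\alpha\in(0,1)$, if $\{x_{A^p}\}\alpha\{x_{B^p}\}\succsim C^p$ for every $p$, then $\{x_A\}\alpha\{x_B\}\succsim C$.
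\end{itemize}
To read Axiom $8^*$, imagine that a coin decides between $A$ and $B$ before the principal acts. If this gamble is at least as good as $C$ at every posterior, it should be at least as good ex ante, because he can always acquire the information he would have acquired for $C$. The case $A=B$ is Axiom 6.

\subparagraph*{Structural axioms:}
The last three axioms select the special cases.
\begin{itemize}
\item \textbf{Axiom 9.} [Constant-menu Independence] $A\succsim B\Leftrightarrow A\alpha C\succsim B\alpha C$ for all $A,B,C\in\M^c$ and $\alpha\in(0,1)$.
\item \textbf{Axiom 10.} [Singleton-menu Independence] $A\succsim B\Leftrightarrow A\alpha\{f\}\succsim B\alpha\{f\}$ for all $A,B\in\M$, $f\in F$ and $\alpha\in(0,1)$.
\item \textbf{Axiom 11.} [Reducibility] Every menu $\{a,b\}$ of two lotteries is indifferent to $\{a\}$ or to $\{b\}$.
\end{itemize}

\section{Analysis}

We move from the special models to the general one. We then show that the general characterization is sharp and turn to elicitation.

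\paragraph{Persuasion with a fixed distribution of bias:}
These models need neither Exposure nor a substitute for it.

\begin{thm}\label{fixed}
A binary relation on $\M$ is
\begin{itemize}
\item[(i)] a persuasion with known bias preference if and only if it satisfies Axioms 1--7, U and 9--11;
\item[(ii)] a persuasion with uncertain bias preference if and only if it satisfies Axioms 1--7, U, 9 and 10;
\item[(iii)] a costly persuasion preference if and only if it satisfies Axioms 1--7, U and 9.
\end{itemize}
\end{thm}

Under Axiom 9, the menu $A\alpha B$ has exactly the average of the interim values of $A$ and $B$. Mixture Dominance then follows from Axioms 6 and 7.

\paragraph{Constrained sequential persuasion:}
When the principal manages the bias, mixing two menus no longer averages their interim values. Axiom 10 nevertheless makes Exposure redundant.

\begin{thm}\label{constrained}
A binary relation on $\M$ is a constrained sequential persuasion preference if and only if it satisfies Axioms 1--7, U and 10.
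\end{thm}

This covers the one combination of Axioms 9 and 10 that HOT do not treat.

\paragraph{Sequential persuasion:}
Our main result assumes neither of these two axioms.

\begin{thm}\label{sequential}
For a binary relation $\succsim$ on $\M$, the following are equivalent:
\begin{itemize}
\item[(i)] $\succsim$ is a sequential persuasion preference;
\item[(ii)] $\succsim$ satisfies Axioms 1--7, U and Mixture Dominance;
\item[(iii)] $\succsim$ satisfies Axioms 1--7, U and Exposure.
\end{itemize}
In that case one may use the convex, lower semicontinuous costs
\begin{equation}\label{canon}
c_\PP^*(\tau)=\sup_{A\in\M}\big[u(x_A(\tau))-u(x_A)\big],\qquad
c_\VV^*(\lambda)=\sup_{C\in\M^c}\Big[\int\phi_C\,d\lambda-u(x_C)\Big].
\end{equation}
\end{thm}

The costs \eqref{canon} are HOT's canonical costs. The equivalence of (i) and (iii) is their Theorem 4, amended by Axiom U (see Section \ref{ties}). The main new implication is from (ii) to (i). It derives the existence of an optimal information structure, its countable additivity, and its consistency with the prior. It also shows that, given the maintained axioms, every failure of the model has a witness made of three menus, one mixture weight, and the associated constant equivalents.

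\paragraph{Three menus are needed:}
Let $\M^0$ be the set of menus that are constant or singletons.

\begin{thm}\label{sharp}
Suppose $|S|\ge2$. There is a preference $\succsim$, with a Hausdorff continuous representation, such that:
\begin{itemize}
\item[(i)] $\succsim$ satisfies Axioms 1--7 and U, but is not a sequential persuasion preference;
\item[(ii)] for any two menus $A$ and $B$, some sequential persuasion preference coincides with $\succsim$ on $\M^0\cup\{A,B\}$.
\end{itemize}
\end{thm}

By (i), Exposure cannot simply be deleted from the general characterization. To interpret (ii), note that a violation of Mixture Dominance is always visible on a set $\M^0\cup\{A,B,C\}$. Consider instead any necessary condition whose violations are always visible on a set $\M^0\cup\{A,B\}$. The preference in Theorem \ref{sharp} satisfies it. Hence no collection of such conditions can replace Mixture Dominance in Theorem \ref{sequential}.

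\paragraph{Elicitation of information:}
Let $\NN$ be a convex set of polynomials on $\R^S$ such that $\NN=-\NN$ and every polynomial has a positive multiple in $\NN$. We call $(T_\xi)_{\xi\in\NN}$ a family of \emph{test menus} if
\begin{equation}\label{test}
\phi_{T_\xi}(p,v)=\phi_{T_0}(p,v)+\xi(p)\qquad\text{for all }\xi\in\NN,\ p\in\PP,\ v\in\VV.
\end{equation}
Lemma \ref{testlemma} constructs such families, and only $u$ needs to be known to do so. We say that $\succsim$ has \emph{intermediate bias} if $\{a\}\succ C\succ\{b\}$ for some constant menu $C$ and some $a,b\in C$.

\begin{thm}\label{ident}
Let $\succsim$ be a sequential persuasion preference, and let $U(A)=u(x_A)$.
\begin{itemize}
\item[(i)] Fix any representation with convex $c_\PP$, a family of test menus, a menu $A$ and $\varepsilon\in(0,1)$. Then $\tau\in\Delta_0(\PP)$ is optimal in \eqref{outer} for the menu $T_0\varepsilon A$ if and only if
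\[
U(T_\xi\varepsilon A)\ge U(T_0\varepsilon A)+\varepsilon\int\xi\,d\tau\qquad\text{for all }\xi\in\NN.
\]
\item[(ii)] If $\succsim$ is a constrained sequential persuasion preference with intermediate bias, then $\Gamma$ is unique. For a family of test menus that depends only on $\succsim$,
\[
\Gamma=\Big\{\tau\in\Delta_0(\PP):\int\xi\,d\tau\le U(T_\xi)\text{ for all }\xi\in\NN\Big\}=\{\tau:c^*_\PP(\tau)=0\}.
\]
\end{itemize}
\end{thm}

We do not claim that the cost function itself is unique. However, $T_0\varepsilon A\to A$ as $\varepsilon\to0$. Part (i) therefore says that all convex information costs that represent $\succsim$ predict the same information choices on a dense set of menus.

\section{Discussion}

We now explain the two corrections mentioned in the Introduction.

\subsection{Tie-breaking}\label{ties}

Axiom U is needed even when Exposure is assumed.

\begin{prop}\label{pess}
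If $n\ge3$, there is a preference that satisfies Axioms 1--11 and $8^*$ but violates Axiom U. It is not a sequential persuasion preference.
\end{prop}

In the example, the agent breaks ties against the principal. Thus, with countably additive distributions, the sufficiency parts of HOT's Theorems 1--4 fail as stated. Their duality argument takes place among finitely additive measures, and the distinction matters because $\phi_A$ can be discontinuous. Lemma \ref{approx} below uses Axiom U to pass to continuous functions. None of our proofs relies on their representation theorems.

\subsection{Value of information}

HOT's Theorem 5 asserts that $c^*_\PP$ increases in the Blackwell order. Its proof uses convexity of $p\mapsto V(A^p)$, which can fail for a biased agent. Theorem \ref{ident}(ii) shows that the assertion itself can fail.

Let $n\ge3$ and take a known bias $v\notin\{u,-u\}$. Choose small $z,z'\in H$ with $u\cdot z=0<v\cdot z$ and $v\cdot z'=0<u\cdot z'$. The agent picks $\bar a+z$ from $\{\bar a+z,\bar a+z',\bar a-z'\}$, so the bias is intermediate. If $\Gamma=\{\tau\}$ for an informative $\tau$, then $c_\PP^*(\tau)=0<c^*_\PP(\delta_{p_0})$, where $\delta_{p_0}$ is the uninformative structure. Menu choice thus reveals that this principal is unable to withhold information.

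\section{Conclusion}

Under the maintained axioms, the role of Exposure in HOT's theory is now settled. It is redundant if either Axiom 9 or Axiom 10 holds. In general it is equivalent to Mixture Dominance, and with at least two states the three menus in that axiom cannot be reduced to two. The principal's choice of information thereby becomes a conclusion of the representation theorem. The menus used to derive this choice also elicit it, on a dense set of menus, when information costs are convex.

\appendix
\section{Appendix}

We first collect preliminary facts. We then derive the bias management stage and construct test menus, and finally prove the results in the text.

\subsection{Preliminaries}

We abbreviate upper and lower semicontinuous to u.s.c.\ and l.s.c. A bounded u.s.c.\ function on a compact metric space is the limit of a decreasing sequence of continuous functions. Hence, if $\chi$ is bounded and u.s.c.\ on a product $Y\times Z$ of compact metric spaces, then $(y,\mu)\mapsto\int\chi(y,z)\,\mu(dz)$ is u.s.c.\ on $Y\times\Delta(Z)$. Maximizing over a compact factor preserves upper semicontinuity. For these facts and the Maximum Theorem, see \citet{AB06}. We also use the insertion theorem of \citet{Hahn17}: if $\chi_1\le\chi_2$ are real functions on a metric space, with $\chi_1$ u.s.c.\ and $\chi_2$ l.s.c., then some continuous function lies between them.

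We extend the formula for $\phi_A(p,v)$ to all $v\in H$. Define $\phi^-_A$ in the same way, with the minimum of $u$ over the agent's optimal lotteries. By the Maximum Theorem, $\phi_A(p,v)$ is u.s.c.\ and $\phi_A^-(p,v)$ is l.s.c.\ in $(A,p,v)$. The maximizers of a linear function on a mixture of sets are the mixtures of its maximizers on those sets, and similarly for convex hulls. So
\begin{equation}\label{affine}
\phi_{A\alpha B}=\alpha\phi_A+(1-\alpha)\phi_B,\qquad\phi_{\co A}=\phi_A,
\end{equation}
and likewise for $\phi^-$. Also $|\phi_A|\le1$ and $\phi_{\{\bar a\}}=0$.

The statements about $\phi$ in the next lemma are due to \citet[Lemma 1]{MO18}. We include a short proof that also covers $\phi^-$. The envelope argument along the tastes $v+tu$ is in the spirit of \citet{DL12}.

\begin{lemma}\label{dom}
Let $u\in\VV$ represent $\succsim$ on lotteries, and let $C,D\in\M^c$.
\begin{itemize}
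\item[(a)] If $C\trianglerighteq D$, then $\phi_C\ge\phi_D$ and $\phi^-_C\ge\phi^-_D$.
\item[(b)] If $C$ and $D$ are convex and $\phi_C\ge\phi_D$ on $\VV$, then $C\trianglerighteq D$.
\end{itemize}
\end{lemma}

\begin{proof}
The relation $C\trianglerighteq D$ says the following. Whenever $a\in D$, $b\in C$ and $u(a)>u(b)$, there are $a'\in C$ and $b'\in D$ with $a'+b'=a+b$ and $u(a')=u(a)$, and hence $u(b')=u(b)$.

(a) Suppose that $a$ and $b$ maximize $v$ on $D$ and $C$, respectively, and that $u(a)>u(b)$. Then $v(a')\le v(b)$ and $v(b')\le v(a)$. Both are equalities because $a'+b'=a+b$. Hence $\phi_C(v)\ge u(a)$ and $\phi_D^-(v)\le u(b)$. Taking the favorable choices for $a$ and $b$ rules out $\phi_D(v)>\phi_C(v)$. Taking the unfavorable choices rules out $\phi^-_D(v)>\phi^-_C(v)$.

(b) Let $\sigma_C(v)=\max_{c\in C}v(c)$. The convex function $t\mapsto\sigma_C(v+tu)$ has right derivative $\phi_C(v+tu)$. Since $\phi_C\ge\phi_D$ on $H\setminus\{0\}$, the difference $\sigma_C(v+tu)-\sigma_D(v+tu)$ is nondecreasing in $t$. Take $a\in D$ and $b\in C$ with $u(a)>u(b)$. We claim that for all $v\in H$ and $t\in\R$,
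\[
\sigma_C(v+tu)+\sigma_D(v)\ge v(a)+v(b)+tu(a).
\]
For $t\ge0$, the left side is at least $\sigma_D(v+tu)+\sigma_C(v)$. For $t<0$, it is at least $v(b)+tu(b)+v(a)$. The claim follows in both cases. The left side is the support function, at $(v,t)$, of the compact convex set $\{(a'+b',u(a')):a'\in C,\ b'\in D\}\subset(2\bar a+H)\times\R$. This set therefore contains $(a+b,u(a))$.
\end{proof}

\subsection{Bias management and test menus}

The next lemma follows the opening steps of the arguments in \citet{MO18} and HOT.

\begin{lemma}\label{basic}
Under Axioms 1--7, there are $u\in\VV$, $p_0\in\PP$ and a representation $U:\M\to[u_*,u^*]$ with $U(\{f\})=u(f^{p_0})$, such that:
\begin{itemize}
\item[(a)] $U(A\alpha B)$ is continuous in $\alpha$ and is at most $\alpha U(A)+(1-\alpha)U(B)$;
\item[(b)] if $h\in\R^S$ and $\phi_A(p,v)\le\phi_B(p,v)+h\cdot p$ on $\PP\times\VV$, then $U(A)\le U(B)+h\cdot p_0$.
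\end{itemize}
\end{lemma}

\begin{proof}
If $\{f\}\sim\{g\}$, Axiom 7 gives $\{f\}\frac12\{f\}\succsim\{g\}\frac12\{f\}$. By Axiom 3 and symmetry, $\{f\}\frac12\{f'\}\sim\{g\}\frac12\{f'\}$ for every act $f'$. A mixture continuous weak order with this property has an affine representation \citep{HM53}, so singletons have one.

Let $a^*$ and $a_*$ be best and worst lotteries. For every constant menu $C$, the relations $\{a^*\}\trianglerighteq C$ and $C\trianglerighteq\{a_*\}$ hold vacuously. Axioms 5 and 6 then give $\{a^*\}\succsim A\succsim\{a_*\}$ for all $A$. By Axiom 1, $\{a^*\}\succ\{a_*\}$, so we can normalize the utility of lotteries to some $u\in\VV$. By Axiom 6, the affine utility of $f$ is a monotone function of the vector $(u(f(s)))_s$. It therefore equals $u(f^{p_0})$ for some $p_0\in\PP$. Axiom 2 now gives constant equivalents. Put $U(A)=u(x_A)$. Axioms 2 and 7 yield (a).

Suppose $\phi_A\le\phi_B$. By \eqref{affine} and Lemma \ref{dom}(b), $\co B^p\trianglerighteq\co A^p$ for all $p$. Axioms 4--6 give $U(A)\le U(B)$, which is (b) for $h=0$.

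Next fix $\beta\in(0,1)$ and any menu $E$. We have $\{a^*\}\beta\{a^*\}\succsim E\beta\{a^*\}$ and $E\beta\{a_*\}\succsim\{a_*\}\beta\{a_*\}$. By Axiom 3, $\{a^*\}\beta\{\bar a\}\succsim E\beta\{\bar a\}\succsim\{a_*\}\beta\{\bar a\}$. So $E\beta\{\bar a\}\sim\{b\}\beta\{\bar a\}$ for some lottery $b$. By Axiom 3 again, $E\beta\{f\}\sim\{b\}\beta\{f\}$ for all $f$, whence
\begin{equation}\label{transl}
U(E\beta\{f\})=U(E\beta\{\bar a\})+(1-\beta)u(f^{p_0}).
\end{equation}

Now let $A,B,h$ be as in (b). For a large integer $N$, there is an act $f$ with $(1-\beta)u(f(s))=\beta h_s/N$ for all $s$. Let $E_i=A\frac iNB$ for $0\le i\le N$. Then $\phi_{E_{i+1}\beta\{\bar a\}}\le\phi_{E_i\beta\{f\}}$. The case $h=0$ and \eqref{transl} give
\[
U(E_{i+1}\beta\{\bar a\})\le U(E_i\beta\{\bar a\})+\beta\,h\cdot p_0/N.
\]
Sum over $i=0,\dots,N-1$ and let $\beta\to1$, using (a).
\end{proof}

Write $\psi_A(p)=U(A^p)$ for the interim value of $A$. Applying Lemma \ref{basic}(b) to $A^p$ and $B^p$ shows that, for each fixed $p$ and each $k\in\R$,
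\begin{equation}\label{pointwise}
\phi_A(p,\cdot)\le\phi_B(p,\cdot)+k\quad\Longrightarrow\quad\psi_A(p)\le\psi_B(p)+k.
\end{equation}
Axiom 6 says that $\psi_A\le\psi_B$ implies $U(A)\le U(B)$. Axiom $8^*$ says that
\begin{equation}\label{md}
\psi_C\le\alpha\psi_A+(1-\alpha)\psi_B\quad\Longrightarrow\quad U(C)\le\alpha U(A)+(1-\alpha)U(B).
\end{equation}
Axiom U says that $U$ is u.s.c. Since $p\mapsto A^p$ is continuous, it makes each $\psi_A$ u.s.c.

We use a standard extension device (see \citealp{CMMR14}). For bounded $\chi:\VV\to\R$, let
\[
I(\chi)=\inf\{U(C)+k:\ C\in\M^c,\ k\in\R,\ \chi\le\phi_C+k\}.
\]
Lemma \ref{basic}(b) gives $\inf\chi\le I(\chi)\le\sup\chi$ and $I(\phi_C)=U(C)$. The functional $I$ is monotone and satisfies $I(\chi+k)=I(\chi)+k$, so it is $1$-Lipschitz in the supremum norm. It is convex by \eqref{affine} and Lemma \ref{basic}(a).

\begin{lemma}\label{approx}
Assume the maintained axioms. For every menu $A$ and $\delta>0$, there are a menu $A'$, a continuous function $\chi$ on $\PP\times\VV$, and a polynomial $\xi$ such that
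\[
U(A')\le U(A)+\delta,\qquad\phi_A\le\chi\le\phi_{A'}+\delta,\qquad\psi_A\le\xi\le\psi_{A'}+2\delta.
\]
If $A$ is constant, $A'$ can be taken constant.
\end{lemma}

\begin{proof}
We offer the agent a small bonus that grows with the principal's payoff. Let $Z=\{z\in H:u\cdot z=0,\ |z|\le1\}$ and $w(v)=\max_{z\in Z}v\cdot z$. The function $w$ is continuous and nonnegative, and on $\VV$ it vanishes only at $\pm u$. Take $\varepsilon>0$ with $\gamma=2n\varepsilon<1$. Let $A'$ consist of the maps
\[
s\mapsto(1-\gamma)\big[f(s)+\varepsilon\big(u(f(s))-u_*\big)z\big]+\gamma\bar a,\qquad f\in A,\ z\in Z.
\]
These are acts, because the coordinates of the bonus sum to zero and are at most $2\varepsilon=\gamma/n$ in absolute value. The menu $A'$ is constant if $A$ is, and $A'\to A$ as $\varepsilon\to0$. By Axiom U, we can fix $\varepsilon$ so that $U(A')\le U(A)+\delta$ and $\gamma\le\delta$.

At belief $p$, the act indexed by $(f,z)$ gives the principal $(1-\gamma)u(f^p)$. After maximizing over $z$, it gives the agent $(1-\gamma)\big[(v+\varepsilon w(v)u)(f^p)-\varepsilon w(v)u_*\big]$. Therefore
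\[
\phi_{A'}(p,v)=(1-\gamma)\,\phi_A\big(p,v+\varepsilon w(v)u\big).
\]
If $a$ maximizes $v$ on $A^p$ and $a'$ maximizes $v+tu$ with $t>0$, adding the two optimality inequalities gives $u(a')\ge u(a)$. If $v=\pm u$, all maximizers of $v$ have the same $u$-value. So, for every $v\in\VV$,
\[
\phi_A(p,v)\le\phi^-_A\big(p,v+\varepsilon w(v)u\big)\le\phi_{A'}(p,v)+\delta.
\]
The first function is u.s.c.\ and the second is l.s.c., so the insertion theorem gives $\chi$.

Finally, $p\mapsto I(\chi(p,\cdot))$ is continuous, because $\chi$ is uniformly continuous and $I$ is Lipschitz. It lies between $\psi_A$ and $\psi_{A'}+\delta$. By the Weierstrass theorem, it can be approximated from above within $\delta$ by a polynomial $\xi$.
\end{proof}

\begin{lemma}\label{taste}
Under the maintained axioms, the functions in \eqref{canon} are finite, nonnegative, convex and l.s.c. Moreover, $U(C)=\max_{\lambda\in\Delta(\VV)}[\int\phi_C\,d\lambda-c^*_\VV(\lambda)]$ for all $C\in\M^c$.
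\end{lemma}

\begin{proof}
Both costs are suprema of uniformly bounded affine functions, and the menu $\{\bar a\}$ contributes the zero function. Applying Lemma \ref{approx}, and using $\chi-\delta\le\phi_{A'}$ and $\xi-2\delta\le\psi_{A'}$, we obtain
\begin{align}
c_\VV^*(\lambda)&=\sup\Big\{\int\chi\,d\lambda-U(D):\ D\in\M^c,\ \chi\text{ continuous on }\VV,\ \chi\le\phi_D\Big\},\label{cV}\\
c_\PP^*(\tau)&=\sup\Big\{\int\xi\,d\tau-U(B):\ B\in\M,\ \xi\text{ a polynomial},\ \xi\le\psi_B\Big\}.\label{cP}
\end{align}
These are suprema of continuous functions, so they are l.s.c.

Fix $C\in\M^c$ and continuous functions $\chi_j\downarrow\phi_C$. On the space of continuous functions on $\VV$, the functional $I$ is convex and continuous, so it has a subgradient at $\chi_j$. Monotonicity and $I(\chi+k)=I(\chi)+k$ make this subgradient a probability measure $\lambda_j$. For continuous $\chi\le\phi_D$,
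\[
\int\chi\,d\lambda_j-U(D)\le\int\chi\,d\lambda_j-I(\chi)\le\int\chi_j\,d\lambda_j-I(\chi_j)\le\int\chi_j\,d\lambda_j-U(C).
\]
By \eqref{cV}, $\int\chi_i\,d\lambda_j-c^*_\VV(\lambda_j)\ge U(C)$ whenever $i\le j$. Let $j\to\infty$ along a subsequence with $\lambda_j\to\lambda$, and then let $i\to\infty$. This gives $\int\phi_C\,d\lambda-c_\VV^*(\lambda)\ge U(C)$. The opposite inequality holds for every $\lambda$ by \eqref{canon}.
\end{proof}

The next construction uses the tangent planes of a strictly convex function, as in the scoring rules of \citet{Savage71}. Strictly convex menus are also a familiar device in menu choice; see \citet{DLR09}. For a polynomial $\xi$, let $\xi_p(q)=\xi(p)+\nabla\xi(p)\cdot(q-p)$. Put $r(p)=1+|p|^2$.

\begin{lemma}\label{testlemma}
Let $K\subset H$ be compact and convex, with $\bar a+3K\subset\Delta(X)$. Suppose that $\pm\theta e\in K$, where $\theta>0$ and $u\cdot e=1$. Let $\NN$ be the set of polynomials $\xi$ such that $|\xi(p)|\le\theta$ and $|\xi(q)-\xi_p(q)|\le\theta|q-p|^2$ for all $p,q\in\PP$. For $\xi\in\NN$, define
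\[
T_\xi=\{f\in F:\ f^q\in\bar a+r(q)K+\xi(q)e\text{ for all }q\in\PP\}.
\]
Then $T_\xi^p=\bar a+r(p)K+\xi(p)e$ for every $p$, and $(T_\xi)_{\xi\in\NN}$ is a family of test menus.
\end{lemma}

The hypotheses hold, for example, if $e=u$, $\theta=1/(3n)$, and $K$ is the segment from $-\theta u$ to $\theta u$.

\begin{proof}
The set $\NN$ is convex and symmetric. By Taylor's theorem, it contains a positive multiple of every polynomial. The set $T_\xi$ is closed, and the inclusion $\subset$ holds by definition.

For the converse, fix $p\in\PP$ and $z\in K$. For $q\in\PP$,
\[
r_p(q)=1-|p|^2+2p\cdot q\ge0,\qquad r(q)=r_p(q)+|q-p|^2.
\]
Also $(\xi_p(q)-\xi(q))e\in|q-p|^2K$. Since $K$ is convex,
\[
\bar a+r_p(q)z+\xi_p(q)e\ \in\ \bar a+r(q)K+\xi(q)e\ \subset\ \bar a+3K\ \subset\ \Delta(X).
\]
The left side is affine in $q$, so it equals $f^q$ for an act $f$. This act lies in $T_\xi$, and $f^p=\bar a+r(p)z+\xi(p)e$. This proves the formula for $T^p_\xi$. Translating a constant menu by $\xi(p)e$ translates each agent's set of optimal lotteries by the same vector, which gives \eqref{test}.
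\end{proof}

\subsection{Proofs of the results in the text}

The proof of Theorem \ref{sequential} uses only the lemmas above. Theorem \ref{constrained} uses Theorem \ref{sequential}, and Theorem \ref{fixed} uses both.

\paragraph*{Proof of Theorem \ref{fixed}:}
\emph{[Necessity]:} The maintained axioms follow from Theorem \ref{sequential}, and Axiom 10 in (i) and (ii) follows from Theorem \ref{constrained}. With a fixed $\lambda$, \eqref{affine} gives Axiom 9. If $\lambda$ is a point mass, then $U(\{a,b\})\in\{u(a),u(b)\}$, which is Axiom 11.

\emph{[Sufficiency]:} By Axiom 9, $C\alpha D\sim\{x_C\}\alpha D\sim\{x_C\}\alpha\{x_D\}$ for constant menus. So $U$ is affine on $\M^c$, and $\psi_{A\alpha B}=\alpha\psi_A+(1-\alpha)\psi_B$ for all menus. Axiom 6 and Lemma \ref{basic}(a) now give \eqref{md}. By Theorem \ref{sequential}, $U$ has the form \eqref{outer}--\eqref{inner} with the canonical costs.

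For $C\in\M^c$, let $\Lambda(C)$ be the non-empty compact set of maximizers in \eqref{inner}. Given $C_1,\dots,C_m\in\M^c$, let $\lambda$ be a maximizer for their equal-weight mixture. The numbers $U(C_i)-\int\phi_{C_i}\,d\lambda+c^*_\VV(\lambda)$ are nonnegative and have average zero. Hence $\lambda\in\bigcap_i\Lambda(C_i)$. By compactness, some $\lambda$ lies in every $\Lambda(C)$. Taking $C=\{\bar a\}$ gives $c_\VV^*(\lambda)=0$, so $U(C)=\int\phi_C\,d\lambda$ on $\M^c$. This proves (iii).

If Axiom 10 also holds, Theorem \ref{constrained} gives $U(A)=\max_{\tau\in\Gamma}\int\psi_A\,d\tau$, which proves (ii).

For (i), we argue as HOT do. Suppose that $v_1\ne v_2$ lie in the support of $\lambda$. The open set $\{z\in H:v_1\cdot z>0>v_2\cdot z\}$ contains $v_1-v_2$, so it contains some $z$ with $u\cdot z\ne0$. Scale $z$ so that $\bar a+z$ is a lottery. The function $\phi_{\{\bar a,\bar a+z\}}$ takes only the values $0$ and $u\cdot z$, each with positive probability under $\lambda$. This contradicts Axiom 11. \qed

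\paragraph*{Proof of Theorem \ref{constrained}:}
\emph{[Necessity]:} Theorem \ref{sequential} gives the maintained axioms. In the constrained model, $U(A\alpha\{f\})=\alpha U(A)+(1-\alpha)u(f^{p_0})$, which gives Axiom 10.

\emph{[Sufficiency]:} For $t\in(0,1)$ and a lottery $b$, Axiom 10 gives $At\{b\}\sim\{x_A\}t\{b\}$. Applying this to $A$ and to each $A^p$ yields
\begin{equation}\label{homog}
U(At\{b\})=tU(A)+(1-t)u(b),\qquad\psi_{At\{b\}}=t\psi_A+(1-t)u(b).
\end{equation}
It follows that, for $k\in\R$,
\begin{equation}\label{slack}
\psi_A\le\psi_B+k\quad\Longrightarrow\quad U(A)\le U(B)+k.
\end{equation}
Indeed, for small $t$ we can choose $b$ with $(1-t)u(b)=tk$ and apply Axiom 6 to $At\{\bar a\}$ and $Bt\{b\}$. We now verify \eqref{md} in two cases.

\emph{Case 1: the bias is not intermediate.} By Lemma \ref{basic}(b), $\min_Cu\le U(C)\le\max_Cu$ on $\M^c$, and in this case $U(C)$ always equals one of the two bounds. Take constant menus $C$ and $D$ on which $u$ is not constant. Along $E=C\alpha D$, the ratio $(U(E)-\min_Eu)/(\max_Eu-\min_Eu)$ is continuous in $\alpha$ and takes values in $\{0,1\}$, so it is constant. Thus either $U(C)=\max_Cu$ on all of $\M^c$, or $U(C)=\min_Cu$ on all of $\M^c$. In both cases $\psi_{A\alpha B}=\alpha\psi_A+(1-\alpha)\psi_B$. So \eqref{md} follows from Axiom 6 and Lemma \ref{basic}(a).

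\emph{Case 2: the bias is intermediate.} Take $D\in\M^c$ and $a,b\in D$ with $u(a)>U(D)>u(b)$. Let $a_0$ be the point strictly between $a$ and $b$ with $u(a_0)=U(D)$. For small $\rho\in(0,\frac12)$ and small $\theta$, Lemma \ref{testlemma} applies with
\[
K=\rho(\co D-a_0),\qquad e=\frac{a-b}{u(a)-u(b)}.
\]
Fix $p$ and put $\beta=\rho r(p)\in(0,1)$. The resulting test menus satisfy $\phi_{T_\xi}(p,\cdot)=\phi_{D\beta\{\bar a\}}-\beta U(D)+\xi(p)$. By \eqref{pointwise} and \eqref{homog},
\begin{equation}\label{neutral}
\psi_{T_\xi}=\xi\qquad\text{for all }\xi\in\NN.
\end{equation}

Suppose $\psi_C\le\alpha\psi_A+(1-\alpha)\psi_B$. Given $\delta>0$, let $(A',\xi)$ and $(B',\zeta)$ be supplied by Lemma \ref{approx} for $A$ and $B$. Choose $t\in(0,1)$ with $t\xi,t\zeta\in\NN$. Since $\psi_{T_{t\xi}}=t\xi\le\psi_{A't\{\bar a\}}+2t\delta$, \eqref{homog} and \eqref{slack} give $U(T_{t\xi})\le t(U(A)+3\delta)$. Likewise $U(T_{t\zeta})\le t(U(B)+3\delta)$.

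By \eqref{test}, the menu $T_{t\xi}\alpha T_{t\zeta}$ has the same function $\phi$ as $T_{\alpha t\xi+(1-\alpha)t\zeta}$. Its interim value is therefore $\alpha t\xi+(1-\alpha)t\zeta\ge t\psi_C=\psi_{Ct\{\bar a\}}$. By Axiom 6 and Lemma \ref{basic}(a),
\[
tU(C)\le U(T_{t\xi}\alpha T_{t\zeta})\le t\big[\alpha U(A)+(1-\alpha)U(B)+3\delta\big].
\]
Dividing by $t$ and letting $\delta\to0$ proves \eqref{md}.

In both cases Theorem \ref{sequential} applies. Let $\Gamma$ and $\Lambda$ be the zero sets of $c_\PP^*$ and $c_\VV^*$, which are closed and convex. If $\tau$ is optimal for $A\frac12\{\bar a\}$, then by \eqref{homog},
\[
\tfrac12\int\psi_A\,d\tau-c^*_\PP(\tau)=\tfrac12U(A)\ge\tfrac12\Big[\int\psi_A\,d\tau-c_\PP^*(\tau)\Big].
\]
Hence $\tau\in\Gamma$ and $\int\psi_A\,d\tau=U(A)$. No element of $\Gamma$ gives more, by \eqref{outer}. So $U(A)=\max_{\tau\in\Gamma}\int\psi_A\,d\tau$. The same argument applied to \eqref{inner} gives $U(C)=\max_{\lambda\in\Lambda}\int\phi_C\,d\lambda$ on $\M^c$. \qed

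\paragraph*{Proof of Theorem \ref{sequential}:}
\emph{[(i) implies (iii)]:} The utility \eqref{outer} depends on $A$ only through $\phi_A$. As a function of $\phi_A$ it is monotone, convex and $1$-Lipschitz in the supremum norm. Also $U(\{f\})=u(f^{p_0})$. Together with \eqref{affine} and Lemma \ref{dom}(a), this gives Axioms 1, 2, 4, 5 and 7. Every information structure has mean $p_0$, so \eqref{transl} holds, and it gives Axiom 3. Axiom 6 holds because $V(A^p)=U(A^p)$.

By the preliminary facts, $V$ is u.s.c. Hence $(A,p)\mapsto V(A^p)$ is u.s.c., and by the same facts so is $U$. This is Axiom U. Finally, if $\tau$ is optimal for $A$, then
\[
\int\psi_A\,d\tau-U(A)=c_\PP(\tau)\ge\int\psi_B\,d\tau-U(B)\qquad\text{for all }B,
\]
and the right side is zero for singletons. This is Axiom 8.

\emph{[(iii) implies (ii)]:} Suppose $\psi_C\le\alpha\psi_A+(1-\alpha)\psi_B$, and let $\tau$ be given by Axiom 8 for $C$. Then $U(C)\le U(E)+\int(\psi_C-\psi_E)\,d\tau$ for $E=A$ and $E=B$. Averaging with weights $\alpha$ and $1-\alpha$ gives \eqref{md}.

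\emph{[(ii) implies (i)]:} By Lemma \ref{taste}, it remains to prove
\begin{equation}\label{goal}
U(A)=\max_{\tau\in\Delta_0(\PP)}\Big[\int\psi_A\,d\tau-c_\PP^*(\tau)\Big].
\end{equation}
Fix a menu $A$, a number $\varepsilon\in(0,1)$ and a family of test menus. Put $A_\xi=T_\xi\varepsilon A$ for $\xi\in\NN$. By \eqref{test}, \eqref{affine} and \eqref{pointwise},
\begin{equation}\label{shift}
\phi_{A_\xi}=\phi_{A_0}+\varepsilon\xi,\qquad\psi_{A_\xi}=\psi_{A_0}+\varepsilon\xi.
\end{equation}

\emph{Step 1: local support.} Define $W(\xi)=[U(A_\xi)-U(A_0)]/\varepsilon$ on $\NN$. The menus $A_\xi\alpha A_\zeta$ and $A_{\alpha\xi+(1-\alpha)\zeta}$ have the same function $\phi$. So Lemma \ref{basic} shows that $W$ is convex. Lemma \ref{basic}(b) also gives $W(\xi)\le\max_\PP\xi$ for all $\xi\in\NN$, and $W(\xi)\le\xi(p_0)$ for linear $\xi\in\NN$.

For every polynomial $\xi$, the convex function $t\mapsto W(t\xi)$ is defined on an interval around zero and vanishes at zero. Hence $W'(\xi)=\lim_{t\downarrow0}W(t\xi)/t$ is finite. The functional $W'$ is sublinear, and $W'\le W$ on $\NN$. By the Hahn--Banach theorem, there is a linear functional $L\le W'$ on the polynomials. It satisfies $\min_\PP\xi\le L(\xi)\le\max_\PP\xi$. By the Weierstrass and Riesz theorems, $L(\xi)=\int\xi\,d\tau$ for some $\tau\in\Delta(\PP)$. Applying $L(\xi)\le\xi(p_0)$ to each linear $\xi$ and its negative shows that $\tau\in\Delta_0(\PP)$. Thus
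\begin{equation}\label{local}
U(A_\xi)\ge U(A_0)+\varepsilon\int\xi\,d\tau\qquad\text{for all }\xi\in\NN.
\end{equation}

\emph{Step 2: global support.} Let $B$ be any menu. Take polynomials $\xi$ and $\zeta$ with $\xi\le\psi_B$ and $\zeta\ge\psi_{A_0}$ on $\PP$. Choose $t\in(0,1)$ with $t(\xi-\zeta)\in\NN$. By \eqref{shift},
\[
\psi_{A_{t(\xi-\zeta)}}=\psi_{A_0}+\varepsilon t(\xi-\zeta)\le\varepsilon t\,\psi_B+(1-\varepsilon t)\,\psi_{A_0}.
\]
Apply Mixture Dominance to these three menus, and combine it with \eqref{local}:
\[
U(A_0)+\varepsilon t\int(\xi-\zeta)\,d\tau\le U(A_{t(\xi-\zeta)})\le\varepsilon t\,U(B)+(1-\varepsilon t)\,U(A_0).
\]
Therefore $\int\xi\,d\tau-U(B)\le\int\zeta\,d\tau-U(A_0)$. By \eqref{cP}, the supremum of the left side over $B$ and $\xi$ is $c_\PP^*(\tau)$. Since $\psi_{A_0}$ is bounded and u.s.c., the infimum of $\int\zeta\,d\tau$ over $\zeta$ is $\int\psi_{A_0}\,d\tau$. Hence
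\[
\int\psi_{A_0}\,d\tau-c_\PP^*(\tau)\ge U(A_0).
\]

\emph{Step 3: removing the test menu.} We have $|\phi_{A_0}-\phi_A|\le2\varepsilon$. By Lemma \ref{basic}(b) and \eqref{pointwise}, $|U(A_0)-U(A)|\le2\varepsilon$ and $|\psi_{A_0}-\psi_A|\le2\varepsilon$. So $\int\psi_A\,d\tau-c_\PP^*(\tau)\ge U(A)-4\varepsilon$. As $\varepsilon$ is arbitrary, the objective in \eqref{goal} has supremum at least $U(A)$. By \eqref{canon}, it never exceeds $U(A)$. It is u.s.c.\ on a compact set, so the supremum is attained. Taking the menu $\{\bar a\}$ in \eqref{goal} and in Lemma \ref{taste} shows that both costs have minimum zero. \qed

\paragraph*{Proof of Theorem \ref{sharp}:}
Fix $u\in\VV$ and a state $s_1$. For $j=0,\dots,4$, let the belief $q_j$ put probability $j/4$ on $s_1$ and spread the rest evenly over the other states. The prior is $p_0=q_2$. Let $\kappa=u^*/2$ and
\[
V(C)=\max\{\min\nolimits_Cu,\ \max\nolimits_Cu-\kappa\}.
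\]
This has the form \eqref{inner}, with $c_\VV(\lambda)=\kappa\lambda(\{u\})$ if $\lambda$ is concentrated on $\{u,-u\}$ and $c_\VV(\lambda)=\infty$ otherwise.

For $z=(z_0,\dots,z_4)\in\R^5$, let $y(z)\in\R^3$ have coordinates $y_j=z_{j-1}-2z_j+z_{j+1}$, $j=1,2,3$. Define
\[
G(y)=\max\{y_1+y_3,\ -y_2,\ \min(0,y_1)\},\qquad J(z)=\frac15\sum_{j=0}^4z_j+\frac1{20}G(y(z)).
\]
Let $z_j(A)=V(A^{q_j})$, and let $\succsim$ be represented by $U(A)=J(z(A))$.

\emph{Step 1: Axioms 1--6 and U.} The function $G$ is positively homogeneous and $2$-Lipschitz in the supremum norm. Raising one $z_j$ by $t$ changes $y(z)$ by at most $2t$ in that norm, so $J$ is monotone. If $d_j$ is affine in $j$, then $J(z+d)=J(z)+d_2$. It follows that $U=V$ on $\M^c$, that $U(\{f\})=u(f^{p_0})$, and that \eqref{transl} holds. Also, $U$ is Hausdorff continuous and depends only on convex hulls. These facts give Axioms 1--4, 6 and U. Axiom 5 follows from Lemma \ref{dom}(a).

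\emph{Step 2: Axiom 7.} Fix $A$ and write $z=z(A)$ and $y=y(z)$. Let $m_j$ and $M_j$ be the minimum and maximum of $u$ on $A^{q_j}$. Then $m_j$ is concave in $j$, $M_j$ is convex in $j$, and $z_j=\max\{m_j,M_j-\kappa\}$. If $z_j=M_j-\kappa$, convexity gives $y_j\ge0$. Thus $y_j<0$ implies $z_j=m_j$. We claim that
\begin{equation}\label{Galt}
G(y)=\max\{y_1+y_3,\ -y_2,\ m_3-z_3\}.
\end{equation}
The two maxima differ only in their third entries. There are three cases.
\begin{itemize}
\item If $y_1\ge0$ and $y_3\ge0$, both third entries are at most $0\le y_1+y_3$.
\item If $y_1\ge0>y_3$, both third entries equal $0$.
\item If $y_1<0$, then $z_1=m_1$, so $y_2\le m_1-2m_2+z_3\le z_3-m_3$. The entry $m_3-z_3$ is therefore at most $-y_2$ and can be dropped. The entry $\min(0,y_1)=y_1$ can also be dropped. It is at most $y_1+y_3$ if $y_3\ge0$. If $y_3<0$, then $z_3=m_3$, so $-y_2\ge0>y_1$.
\end{itemize}
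This proves \eqref{Galt}. Consequently,
\[
20\,U(A)=\max\big\{(5,2,6,2,5)\cdot z,\ \ (4,3,6,3,4)\cdot z,\ \ (4,4,4,3,4)\cdot z+m_3\big\}.
\]
Under mixtures of menus, each $z_j$ is convex and $m_3$ is affine. So $U$ is convex, which gives Axiom 7.

\emph{Step 3: Mixture Dominance fails.} Put $t=4p(s_1)\in[0,4]$. For an affine function $\ell$, real numbers $k,k'$ and a small $\eta>0$, let $R(\ell,k,k')$ be a menu of three acts whose expected utilities at $p$ are $\eta\ell(t)$, $\eta k$ and $\kappa+\eta k'$. Its interim value is $\eta\max\{\min(\ell(t),k),k'\}$. With a common small $\eta$, take
\[
A=R(1-t,0,-1),\qquad B=R(t-1,2,0),\qquad C=R(\tfrac t2-1,\tfrac12,0).
\]
Then
\begin{gather*}
\psi_A=\eta\big[(t-2)^+-(t-1)^+\big],\qquad\psi_B=\eta\big[(t-1)^+-(t-3)^+\big],\\
\psi_C=\tfrac\eta2\big[(t-2)^+-(t-3)^+\big]=\tfrac12\psi_A+\tfrac12\psi_B.
\end{gather*}
The vectors $y$ for $A$, $B$ and $C$ are $\eta(-1,1,0)$, $\eta(1,0,-1)$ and $\eta(0,\frac12,-\frac12)$. The values of $G$ are $-\eta$, $0$ and $0$. Thus $U(A)=-13\eta/20$ and $U(B)=\eta$, while
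\[
U(C)=\frac{8\eta}{40}>\frac{7\eta}{40}=\tfrac12U(A)+\tfrac12U(B).
\]
By Theorem \ref{sequential}, this proves (i).

\emph{Step 4: any two menus fit the model.} Now let $A$ and $B$ be arbitrary, and put $y=y(z(A))$ and $y'=y(z(B))$. For $w\in\R^3$, define
\[
\hat G(w)=\inf_{\beta,\beta'\ge0}\big[\beta G(y)+\beta'G(y')+2\|w-\beta y-\beta'y'\|_\infty\big].
\]
Both $G$ and $2\|\cdot\|_\infty$ dominate the linear function $w\mapsto w_1+w_3$. So $w_1+w_3\le\hat G(w)\le2\|w\|_\infty$, and $\hat G$ is finite and sublinear.

We claim that $\hat G(y)=G(y)$. At $w=y$, the choice $(\beta,\beta')=(1,0)$ makes the bracket equal to $G(y)$. If $\beta\le1$, homogeneity and the Lipschitz bound for $G$ show that the bracket is at least $\beta G(y)+G((1-\beta)y)=G(y)$. If $\beta>1$, it is at least $G(y)+\hat G(0)=G(y)$. This proves the claim, and by symmetry $\hat G(y')=G(y')$.

The function $\hat G$ is the support function of a compact convex set of vectors $\mu$ with $\|\mu\|_1\le2$. For each such $\mu$, consider the linear function
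\[
z\mapsto\frac15\sum_jz_j+\frac1{20}\,\mu\cdot y(z).
\]
Its coefficients are at least $\frac15-\frac4{20}=0$, and it equals $z_2$ whenever $z_j$ is affine in $j$. It is therefore the expectation under a distribution on $\{q_0,\dots,q_4\}$ with mean $p_0$. These distributions form a compact convex set $\Gamma$.

Let $c_\PP$ be zero on $\Gamma$ and infinite elsewhere, and keep $c_\VV$. The resulting sequential persuasion utility is obtained from $U$ by replacing $G$ with $\hat G$. It equals $U$ at $A$ and $B$. It also equals $U$ on $\M^0$, where all second differences vanish. This proves (ii). \qed

\paragraph*{Proof of Theorem \ref{ident}:}
(i) Write $A_\xi=T_\xi\varepsilon A$, and let $O$ be the set of optimal information structures for $A_0$. It is non-empty and compact, and it is convex because $c_\PP$ is. If $\tau\in O$, evaluating $A_\xi$ at $\tau$ and using \eqref{shift} gives the stated inequalities.

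Suppose $\tau\notin O$. By separation and the Weierstrass theorem, some $\xi\in\NN$ satisfies $\int\xi\,d\tau>\max_{\tau'\in O}\int\xi\,d\tau'$. For $t\in(0,1)$, let $\tau_t$ be optimal for $A_{t\xi}$. By \eqref{shift},
\[
U(A_{t\xi})=\Big[\int\psi_{A_0}\,d\tau_t-c_\PP(\tau_t)\Big]+\varepsilon t\int\xi\,d\tau_t\le U(A_0)+\varepsilon t\int\xi\,d\tau_t.
\]
As $t\to0$, we have $U(A_{t\xi})\to U(A_0)$, so the bracket tends to $U(A_0)$. By upper semicontinuity, every cluster point of $\tau_t$ lies in $O$. Hence $\int\xi\,d\tau_t<\int\xi\,d\tau$ for small $t$, and the stated inequality fails at $t\xi$.

(ii) Use the test menus from Case 2 of the proof of Theorem \ref{constrained}, which were built from $\succsim$ alone. By \eqref{neutral}, every constrained representation satisfies $U(T_\xi)=\max_{\tau\in\Gamma}\int\xi\,d\tau$. Since $\Gamma$ is closed and convex, separation and the Weierstrass theorem give the first equality. If $\tau\in\Gamma$, then $\int\psi_A\,d\tau\le U(A)$ for all $A$, so $c_\PP^*(\tau)=0$. Conversely, $c_\PP^*(\tau)=0$ implies $\int\xi\,d\tau\le U(T_\xi)$ for all $\xi\in\NN$. \qed

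\paragraph*{Proof of Proposition \ref{pess}:}
Choose orthogonal $u,v\in\VV$ and any prior $p_0$, and let $U(A)=\phi_A^-(p_0,v)$. This utility is nonconstant, is affine under mixtures, and depends only on convex hulls. It therefore satisfies Axioms 1--4, 7, 9 and 10. Axiom 5 follows from Lemma \ref{dom}(a), and Axiom 11 is immediate. Since $U(A)=\psi_A(p_0)$, Axioms 6 and $8^*$ hold, and Axiom 8 holds with $\tau=\delta_{p_0}$.

Fix a small $\theta>0$ and let $C_\varepsilon=\{\bar a,\ \bar a+\theta u+\varepsilon v\}$. For small $\varepsilon>0$ we have $U(C_\varepsilon)=\theta$, whereas $U(C_0)=0$. So $\{A:A\succsim\{\bar a+\theta u\}\}$ is not closed, and Axiom U fails. The last assertion follows from Theorem \ref{sequential}. \qed

\end{document}
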